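\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bI}{\bm{I}}
\newcommand{\xs}{\bm{x}^{\star}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Convergence Proof for Proximal Dogleg Opportunistic Majorization}
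\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the proximal dogleg opportunistic majorization (PDOM) algorithm of Zhou and Dai, which minimizes a quadratic plus a proximable function that need not be convex or continuous. Their main theorem states that the limit of the iterates is a critical point. Its proof goes through step size bounds, sufficient decrease, vanishing steps and a limit of subgradients. We prove the theorem without any of these, by taking the limit in one inequality between function values. The conclusion is also stronger: the limit is Fr\'echet stationary, with a global quadratic lower bound. The same starting point gives finite length and local rates under the Kurdyka-\L{}ojasiewicz property. The rates agree with the original ones except for the constant in the superlinear case, where an example shows that the original claim is false.
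\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{parse} recovery, low-rank matrix estimation and other regularized least squares tasks lead to the problem
\begin{equation}
\label{eq:problem}
\min_{\bx\in\mathbb{R}^n} f(\bx):=\underbrace{\tfrac12\bx^T\bQ\bx+\bm{b}^T\bx}_{q(\bx)}+h(\bx),
\end{equation}
with $\bQ\succ0$ and $h:\mathbb{R}^n\to(-\infty,+\infty]$ proper and lower semicontinuous. The term $h$ is proximable: for $t>0$ and $\by\in\mathbb{R}^n$, one can compute a point of
\begin{equation}
\prox_{th}(\by):=\argmin_{\bx}\Big\{h(\bx)+\frac1{2t}\|\bx-\by\|^2\Big\}.
\end{equation}
Typical choices, such as the $\ell_0$ pseudo-norm or the indicator of a rank constraint, are neither convex nor continuous.

Zhou and Dai \cite{zhou} proposed the PDOM algorithm for \eqref{eq:problem}. Their main result \cite[Theorem 3]{zhou} is that, if the iterates converge, then the limit is a critical point of $f$. This paper proves that result in a few lines from the definitions.

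\subsection{Brief Discussions of the Literature}

The proof in \cite{zhou} bounds the dogleg step sizes, derives a sufficient decrease inequality, and sums it to show that the steps vanish. It then refers to the argument of Li and Lin \cite[Theorem 1]{li}, who used a proximal gradient (PG) step to safeguard an accelerated method. That argument constructs subgradients tending to zero, proves that the function values converge to the value at the limit, and invokes the closedness of the limiting subdifferential. Extrapolated and Bregman variants of PDOM \cite{zhao25,zhao26} are likewise analyzed through sufficient decrease, applied to a Lyapunov function.

Shorter arguments exist for related methods. For plain PG, Pauwels \cite[Theorem 4]{pauwels} obtains Fr\'echet stationarity with a global quadratic bound, the kind of conclusion reached here; see also \cite{kume}. His proof uses sufficient decrease, vanishing steps, the closed graph of the proximal operator and a sum rule.

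The argument closest to ours is that of Razaviyayn, Hong and Luo \cite[Theorem 1]{rhl} for majorization-minimization. They bound the next objective value by the surrogate at an arbitrary test point and pass to the limit, and we borrow this idea. Their theorem assumes a continuous surrogate and concludes through directional derivatives, so it does not cover \eqref{eq:problem}. We observe that neither is needed here, and that the safeguard in PDOM supplies the bound. The principle that a safeguard can carry a whole convergence proof is classical, under the name of spacer steps \cite[Section 1.2]{bertsekas}.

Our treatment of the Kurdyka-\L{}ojasiewicz (KL) property adapts the standard technique of \cite{ab,abs}. As in \cite{li,bonettini}, we apply the KL inequality at an auxiliary point instead of the iterate. The superlinear order $1/(2\theta)$ for an exponent $\theta<1/2$ comes from Qian and Pan \cite{qian}, whom \cite{zhou} follows.

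\subsection{Contributions}

\begin{enumerate}
\item We prove \cite[Theorem 3]{zhou} at full strength with one inequality and one limit (Theorem \ref{thm:main}). The proof needs no lemma and no property of the dogleg step.

\item As a supplement, we prove the finite length result \cite[Theorem 4]{zhou} and the linear and sublinear rates of \cite[Theorem 5]{zhou} (Theorems \ref{thm:length} and \ref{thm:rate}). We need no control of the mismatch between the true and projected gradients, on which the KL analyses in \cite{zhou,zhao26} rely.

\item We prove the superlinear rate of \cite[Theorem 5]{zhou} with some constant, whereas \cite{zhou} claims it with every constant in $(0,1)$. Proposition \ref{prop:example} disproves that claim.
\end{enumerate}

\subsection{Notations}
We write $\mathbb{N}=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\bx\|_{\bm{D}}^2=\bx^T\bm{D}\bx$ for $\bm{D}\succeq0$. The largest and smallest eigenvalues of $\bQ$ are $L_q$ and $\lambda_{\min}$. The set on which $f$ is finite is $\dom f$.

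\section{Preliminaries}

\begin{definition}[Subdifferential \cite{rw}]
\label{def:sub}
For $\bx\in\dom f$, the Fr\'echet subdifferential $\hat\partial f(\bx)$ consists of the $\bw$ with
\[
\liminf_{\by\to\bx,\ \by\ne\bx}\frac{f(\by)-f(\bx)-\langle\bw,\by-\bx\rangle}{\|\by-\bx\|}\ge0 .
\]
The limiting subdifferential $\partial f(\bx)$ consists of the limits of sequences $\bw^j\in\hat\partial f(\by^j)$ with $\by^j\to\bx$ and $f(\by^j)\to f(\bx)$. In particular $\hat\partial f(\bx)\subseteq\partial f(\bx)$. We call $\bx$ critical if $\bm0\in\partial f(\bx)$.
\end{definition}

\begin{definition}[KL property and exponent \cite{abrs}]
\label{def:KL}
The function $f$ has the KL property at a critical point $\xs$ if there are $\rho,\eta>0$ and a continuous concave $\psi:[0,\eta)\to[0,\infty)$, with $\psi(0)=0$ and with a continuous derivative $\psi'>0$ on $(0,\eta)$, such that
\[
\psi'\big(f(\bx)-f(\xs)\big)\dist(\bm0,\partial f(\bx))\ge1
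\]
whenever $\|\bx-\xs\|<\rho$ and $0<f(\bx)-f(\xs)<\eta$. It has exponent $\theta\in(0,1)$ if one can take $\psi(t)=t^{1-\theta}/(C(1-\theta))$ with $C>0$.
\end{definition}

\subsection{PG as a Proximal Point Step}
Fix $\tau\in(0,1/L_q)$ and put $\bM:=\tau^{-1}\bI-\bQ$, so that $0\prec\bM\preceq\tau^{-1}\bI$. A PG point
\begin{equation}
\label{eq:pg}
\bv^{k+1}\in\prox_{\tau h}\big(\bx^k-\tau\nabla q(\bx^k)\big)
\end{equation}
minimizes over $\by$ the sum of $h(\by)$ and
\begin{multline*}
q(\bx^k)+\langle\nabla q(\bx^k),\by-\bx^k\rangle+\frac1{2\tau}\|\by-\bx^k\|^2\\
=q(\by)+\tfrac12\|\by-\bx^k\|_{\bM}^2 .
\end{multline*}
This identity, familiar from iterative thresholding \cite{ddd}, is the exact Taylor expansion of $q$. Hence, for all $\by\in\mathbb{R}^n$,
\begin{equation}
\label{eq:pp}
f(\bv^{k+1})+\tfrac12\|\bv^{k+1}-\bx^k\|_{\bM}^2\le f(\by)+\tfrac12\|\by-\bx^k\|_{\bM}^2 .
\end{equation}

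\section{The PDOM Algorithm and Its Convergence}

In this section, we recall the algorithm of \cite{zhou}, prove the main theorem, and then turn to the rates.

\subsection{Hybrid direction and the algorithm}
Let $\bg=\nabla q(\bx^k)\ne\bm0$ and $\alpha\in[1,2]$. The dogleg direction, its step size and the projected gradient are
\begin{gather*}
\bp(\alpha)=-(2-\alpha)\tau\bg-(\alpha-1)\bQ^{-1}\bg,\\
\tau_\alpha=-\frac{\|\bp(\alpha)\|^2}{\langle\bg,\bp(\alpha)\rangle},\qquad
\bg_\alpha=-\frac{\bp(\alpha)}{\tau_\alpha}.
\end{gather*}
They define the surrogate
\[
m_\alpha(\by;\bx^k)=q(\bx^k)+\langle\bg_\alpha,\by-\bx^k\rangle+\frac{\|\by-\bx^k\|^2}{2\tau_\alpha}.
\]

\begin{algorithm}[ht]
\caption{PDOM \cite{zhou}, without its stopping test}
\label{alg}
\begin{algorithmic}[1]
\STATE Input: $\bx^0\in\mathbb{R}^n$, $\tau\in(0,1/L_q)$, $\gamma\in(0,1)$.
\FOR{$k=0,1,\dots$}
\STATE For $\alpha=1+2^{-i}$, $i=0,1,\dots$, compute a candidate $\bu^{k+1}\in\prox_{\gamma\tau_\alpha h}(\bx^k+\gamma\bp(\alpha))$. Accept the first one with $q(\bu^{k+1})\le m_\alpha(\bu^{k+1};\bx^k)$, and set $\alpha^k=\alpha$.
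\STATE Safeguard: compute $\bv^{k+1}$ by \eqref{eq:pg}. Set $\bx^{k+1}=\bu^{k+1}$ if $f(\bu^{k+1})\le f(\bv^{k+1})$, and $\bx^{k+1}=\bv^{k+1}$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Any selection from the proximal sets is allowed. If $\bg=\bm0$ or no candidate is accepted, we take $\bx^{k+1}=\bv^{k+1}$. Our convergence results also cover the variant in \cite{zhou} that caps the search and falls back to $\alpha=1$, which is always accepted.

\subsection{The convergence analysis}
The next theorem contains \cite[Theorem 3]{zhou}.\footnote{The statement in \cite{zhou} also assumes that $f$ is lower bounded, and prints $\bm0\in f(\xs)$ for $\bm0\in\partial f(\xs)$.}

\begin{theorem}
\label{thm:main}
Suppose that a sequence $\{\bx^k\}_{k\in\mathbb{N}}$ generated by Algorithm \ref{alg} for \eqref{eq:problem} converges to $\xs$. Then
\begin{equation}
\label{eq:limit}
f(\xs)\le f(\by)+\tfrac12\|\by-\xs\|_{\bM}^2\quad\text{for all }\by\in\mathbb{R}^n,
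\end{equation}
and $\bm0\in\hat\partial f(\xs)\subseteq\partial f(\xs)$. Thus $\xs$ is a critical point.
\end{theorem}

\begin{proof}
By the safeguard and \eqref{eq:pp}, for every $\by$,
\begin{equation}
\label{eq:key}
f(\bx^{k+1})\le f(\bv^{k+1})\le f(\by)+\tfrac12\|\by-\bx^k\|_{\bM}^2 .
\end{equation}
Since $f$ is lower semicontinuous, letting $k\to\infty$ gives \eqref{eq:limit}. Taking $\by\in\dom f$ shows that $f(\xs)$ is finite. Finally, \eqref{eq:limit} gives
\[
\frac{f(\by)-f(\xs)}{\|\by-\xs\|}\ge-\frac{\|\by-\xs\|}{2\tau}\to0\quad\text{as }\by\to\xs,
\]
so $\bm0\in\hat\partial f(\xs)$ by Definition \ref{def:sub}.
\end{proof}

The proof never uses line 3 of the algorithm, so the dogleg candidate could be any point. It needs only $\bM\succeq0$, so it also covers $\tau=1/L_q$. This is the step size in the experiments of \cite{zhou}, for which the PG step need not give sufficient decrease. Monotonicity of $f(\bx^k)$ was not used either; it follows from \eqref{eq:key} and extends the theorem to cluster points.

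\begin{corollary}
\label{cor:cluster}
For any sequence generated by Algorithm \ref{alg}, the values $f(\bx^k)$ are nonincreasing. Every cluster point $\xs$ satisfies the conclusions of Theorem \ref{thm:main}, and $f(\bx^k)\to f(\xs)$.
\end{corollary}

\begin{proof}
Taking $\by=\bx^k$ in \eqref{eq:key} gives monotonicity. Along a subsequence tending to $\xs$, lower semicontinuity and \eqref{eq:key} then give
\[
f(\xs)\le\lim_{k\to\infty}f(\bx^k)\le f(\by)+\tfrac12\|\by-\xs\|_{\bM}^2 .
\]
This contains \eqref{eq:limit}, and $\by=\xs$ gives the last claim.
\end{proof}

\subsection{The convergence rate analysis}
The main theorem is now proved. The rest of the paper concerns the results of \cite{zhou} that assume the KL property. They need one more estimate.

\begin{lemma}
\label{lem:steps}
Let $d_k:=(f(\bx^k)-f(\bx^{k+1}))^{1/2}$. There is $c>0$ such that, for all $k\ge1$, each of
\[
\|\bx^{k+1}-\bx^k\|,\quad\|\bv^{k+1}-\bx^k\|,\quad\dist(\bm0,\partial f(\bv^{k+1}))
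\]
is at most $c\,d_k$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:steps}.
\end{proof}

\begin{theorem}
\label{thm:length}
Every sequence generated by Algorithm \ref{alg} is bounded. If $f$ has the KL property at one of its cluster points $\xs$, then $\sum_{k=0}^\infty\|\bx^{k+1}-\bx^k\|<\infty$, and the sequence converges to the critical point $\xs$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:length}.
\end{proof}

\begin{theorem}
\label{thm:rate}
In Theorem \ref{thm:length}, suppose that $f$ has exponent $\theta\in(0,1)$ at $\xs$, and let $S_k:=\sum_{i\ge k}\|\bx^{i+1}-\bx^i\|$. There are $\kappa>0$ and $\varrho\in(0,1)$ such that, for all large $k$,
\begin{enumerate}
\item $\|\bx^{k+1}-\xs\|\le\kappa\|\bx^k-\xs\|^{\frac1{2\theta}}$ if $\theta<\frac12$;
\item $\|\bx^k-\xs\|\le S_k\le\kappa\varrho^k$ if $\theta=\frac12$;
\item $\|\bx^k-\xs\|\le S_k\le\kappa k^{\frac{1-\theta}{1-2\theta}}$ if $\theta>\frac12$.
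\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:rate}.
\end{proof}

\section{A Sharpness Example}

In \cite[Theorem 5]{zhou}, the first rate is stated with an arbitrary $\xi\in(0,1)$ in place of $\kappa$. Theorem \ref{thm:rate} yields such a bound for every order below $1/(2\theta)$. At the order $1/(2\theta)$ itself, it can fail for every $\xi\in(0,1)$.

\begin{proposition}
\label{prop:example}
Let $\bQ=\diag(1,1,2)$, $\bm{b}=\bm0$, $\tau=\frac13$ and $\gamma=\frac12$. There are a compact set $\Omega\subset\mathbb{R}^3$ and a point $\bx^0$ such that, with $h$ the indicator function of $\Omega$, Algorithm \ref{alg} converges to $\xs=(0,1,1)$, $f$ has exponent $\theta=\frac13$ at $\xs$, and
\[
\lim_{j\to\infty}\frac{\|\bx^{2j+1}-\xs\|}{\|\bx^{2j}-\xs\|^{3/2}}=1 .
\]
Moreover, $\bg_{\alpha^k}-\nabla q(\bx^k)\to(0,\frac12,-\frac12)$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:example}.
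\end{proof}

The last assertion shows that the gradient mismatch need not vanish, contrary to \cite[Lemma 5]{zhou}. Our proofs avoid the mismatch by estimating subgradients only at the PG points.

\section{Conclusion}
The limit of PDOM is critical because each iterate is at least as good as a PG step, and this comparison survives the limit by lower semicontinuity. The dogleg step enters only in the KL analysis, through a bound on its length. Finite length and all three convergence orders of \cite{zhou} hold, but the constant in the superlinear bound cannot be made arbitrarily small.

\appendices

\section{Proof of Lemma \ref{lem:steps}}
\label{app:steps}
Write $\bx=\bx^k$, $\bu=\bu^{k+1}$ and $\bv=\bv^{k+1}$. By \eqref{eq:pp} with $\by=\bx$ and the safeguard, $\|\bv-\bx\|_{\bM}^2\le2d_k^2$. As $\bM\succ0$, this bounds the second quantity.

Expanding the squares in \eqref{eq:pp} gives
\[
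f(\by)\ge f(\bv)+\langle\bM(\bx-\bv),\by-\bv\rangle-\tfrac12\|\by-\bv\|_{\bM}^2,
\]
so $\bM(\bx-\bv)\in\hat\partial f(\bv)$. Since $\bM^2\preceq\tau^{-1}\bM$,
\begin{equation}
\label{eq:subgrad}
\dist(\bm0,\partial f(\bv^{k+1}))\le\tau^{-1/2}\|\bv^{k+1}-\bx^k\|_{\bM},
\end{equation}
which bounds the third quantity.

For the first, only the case $\bx^{k+1}=\bu$ remains. The point $\bu$ minimizes
\[
h(\by)+m_\alpha(\by;\bx)+\frac{1-\gamma}{2\gamma\tau_\alpha}\|\by-\bx\|^2 .
\]
Comparing with $\by=\bx$ and using $q(\bu)\le m_\alpha(\bu;\bx)$, we get $\|\bu-\bx\|^2\le2\gamma\tau_\alpha d_k^2/(1-\gamma)$. Finally, $\bp(\alpha)=-\bm{B}\bg$, where $\bm{B}=(2-\alpha)\tau\bI+(\alpha-1)\bQ^{-1}$ satisfies $0\prec\bm{B}\preceq\lambda_{\min}^{-1}\bI$. Hence $\tau_\alpha=\bg^T\bm{B}^2\bg/\bg^T\bm{B}\bg\le\lambda_{\min}^{-1}$. \qed

\section{Proof of Theorem \ref{thm:length}}
\label{app:length}
Since $\prox_{th}(\bm0)\ne\emptyset$ for $t=2/\lambda_{\min}$, the function $h+\frac14\lambda_{\min}\|\cdot\|^2$ is lower bounded. So $f$ is coercive, and the sequence is bounded because $f(\bx^k)\le f(\bx^1)<\infty$ for $k\ge1$.

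By Corollary \ref{cor:cluster}, $\xs$ is critical and $r_k:=f(\bx^k)-f(\xs)$ decreases to $0$. Note that $d_k^2=r_k-r_{k+1}$. Choose $k_0\ge1$ such that $r_k<\eta$ and $c\,d_k<\rho/2$ for all $k\ge k_0$.

Consider any $k\ge k_0$ with $\|\bx^k-\xs\|<\rho/2$. Then $\|\bv^{k+1}-\xs\|<\rho$ by Lemma \ref{lem:steps}, and $r_{k+1}\le f(\bv^{k+1})-f(\xs)\le r_k$ by \eqref{eq:key}. If $r_{k+1}>0$, the KL inequality applies at $\bv^{k+1}$. As $\psi'$ is nonincreasing, it gives
\begin{equation}
\label{eq:KLv}
\psi'(r_{k+1})\dist(\bm0,\partial f(\bv^{k+1}))\ge1 .
\end{equation}
By Lemma \ref{lem:steps} and the concavity of $\psi$,
\begin{align*}
d_{k+1}^2&\le c\,d_k\,\psi'(r_{k+1})(r_{k+1}-r_{k+2})\\
&\le c\,d_k\big(\psi(r_{k+1})-\psi(r_{k+2})\big).
\end{align*}
The final bound also holds if $r_{k+1}=0$, since then $d_{k+1}=0$. The arithmetic-geometric mean inequality turns it into $2d_{k+1}\le d_k+c(\psi(r_{k+1})-\psi(r_{k+2}))$. With $E_k:=2c\,d_k+c^2\psi(r_{k+1})$, we obtain
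\begin{equation}
\label{eq:telescope}
\|\bx^{k+1}-\bx^k\|\le c\,d_k\le E_k-E_{k+1}.
\end{equation}
So $\|\bx^k-\xs\|+E_k$ does not increase from $k$ to $k+1$.

Since $E_k\to0$ and $\xs$ is a cluster point, this sum is below $\rho/2$ at some $k_1\ge k_0$. By induction it stays below $\rho/2$, and \eqref{eq:telescope} holds for all $k\ge k_1$. Summing gives $S_k\le E_k$ for $k\ge k_1$. The sequence therefore has finite length and converges to its cluster point $\xs$. \qed

\section{Proof of Theorem \ref{thm:rate}}
\label{app:rate}
If some $r_k$ is zero, the sequence is eventually constant by Lemma \ref{lem:steps}, and there is nothing to prove. Otherwise, for large $k$, the bounds $S_k\le E_k$, $d_k^2\le r_k$ and \eqref{eq:KLv} give
\begin{gather}
\|\bx^k-\xs\|\le S_k=O\big(r_k^{\min\{1/2,\,1-\theta\}}\big),\label{eq:tail}\\
C r_{k+1}^\theta\le\dist(\bm0,\partial f(\bv^{k+1})).\label{eq:gap}
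\end{gather}

Let $\theta<\frac12$. Since $f(\bv^{k+1})\ge f(\xs)$, taking $\by=\xs$ in \eqref{eq:pp} gives $\|\bv^{k+1}-\bx^k\|_{\bM}\le\|\xs-\bx^k\|_{\bM}$. By \eqref{eq:subgrad} and \eqref{eq:gap}, $Cr_{k+1}^\theta\le\tau^{-1}\|\bx^k-\xs\|$. Inserting this in \eqref{eq:tail} at index $k+1$ proves the first rate.

Let $\theta\ge\frac12$, $\nu=2\theta-1$ and $a=(C/c)^2$. By \eqref{eq:gap} and Lemma \ref{lem:steps},
\[
r_k\ge r_{k+1}(1+a\,r_{k+1}^{\nu}).
\]
If $\nu=0$, then $r_k$ decays geometrically, and \eqref{eq:tail} gives the second rate. If $\nu>0$, convexity gives $(1+s)^{-\nu}\le1-(1-2^{-\nu})s$ for $s\in[0,1]$. Hence, for large $k$,
\[
r_k^{-\nu}\le r_{k+1}^{-\nu}(1+a\,r_{k+1}^\nu)^{-\nu}\le r_{k+1}^{-\nu}-a(1-2^{-\nu}).
\]
Thus $r_k=O(k^{-1/\nu})$, and \eqref{eq:tail} gives the third rate. \qed

\section{Proof of Proposition \ref{prop:example}}
\label{app:example}
The set $\Omega$ consists of short arcs accumulating at $\xs$. PG steps move along an arc, and dogleg steps jump to the next one. Below, all $O(\cdot)$ constants are absolute, and $\eps_0>0$ is sufficiently small.

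\emph{Construction.} Let $\eps_{j+1}=\eps_j^4$, $I_j=[\eps_j^3,\eps_j^2]$ and $T=\{0\}\cup\bigcup_{j}I_j$. Put $\phi(0)=\chi(0)=0$ and
\[
\phi(t)=(t-\eps_j^3)^{3/2},\qquad\chi(t)=2\eps_j^6\qquad(t\in I_j).
\]
For $t\in T$, with $\phi$ and $\chi$ evaluated at $t$, define
\[
\bz(t)=\Big(t,\ \sqrt{1+2\chi-\phi-t^2},\ \sqrt{1+\phi-\chi}\Big).
\]
Then $\|\bz(t)\|^2=2+\chi(t)$ and $2q(\bz(t))=3+\phi(t)$. The set $\Omega:=\bz(T)$ is compact, and $\xs=\bz(0)$ minimizes $f$. Let $\bx^0=\bz(\eps_0^2)$.

Between points $t'<t$ of $T$, both $\phi$ and $\chi$ change by at most $4\sqrt t\,(t-t')$. Within one interval this follows by differentiation. Otherwise $t'\le t/2$, and all four values lie in $[0,2t^{3/2}]$. So the last two coordinates of $\bz(t)-\bz(t')$ are $O(\sqrt t)(t-t')$. For $\bm{D}=\bI$ or $\bm{D}=\bM=\diag(2,2,1)$, and $t'<t\le s$ in $T$, factoring the difference of squares gives
\begin{multline}
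\label{eq:flat}
\|\bz(t')-\bz(s)\|_{\bm{D}}^2-\|\bz(t)-\bz(s)\|_{\bm{D}}^2\\
=D_{11}(t-t')(2s-t-t')(1+O(s)).
\end{multline}

\emph{The exponent.} If $f(\bz(t))>f(\xs)$, then $t\in(\eps_j^3,\eps_j^2]$ for some $j$. Let $\bw\in\hat\partial f(\bz(t))$. Testing Definition \ref{def:sub} with $\bz(t')$ as $t'\uparrow t$ gives $\langle\bw,\bz'(t)\rangle\ge\frac12\phi'(t)=\frac34\phi(t)^{1/3}$. Since $\|\bz'(t)\|\le\frac32$, we get $\|\bw\|\ge\frac12(f(\bz(t))-f(\xs))^{1/3}$. This bound passes to limiting subgradients, so $f$ has exponent $\frac13$ at $\xs$.

From now on, fix $j$, write $\eps=\eps_j$, and let $A\approx B$ mean $A=B(1+O(\eps))$.

\emph{The PG step.} Let $s=\eps^3+\sigma\in I_j$ with $\sigma>0$. By \eqref{eq:pp}, a PG point from $\bz(s)$ is $\bz(t)$, where $t\in T$ minimizes
\[
P(t)=\phi(t)+\|\bz(t)-\bz(s)\|_{\bM}^2 .
\]
If $t>s$, then $P(t)>P(s)$. Indeed, either $t\in I_j$ and $\phi(t)>\phi(s)$, or $t\ge\eps^{3/4}$ and $P(t)\ge2(t-s)^2>\eps^3\ge P(s)$. If $t<\eps^3$, then $P(t)>P(\eps^3)$ by \eqref{eq:flat}. On $[\eps^3,s]$, \eqref{eq:flat} gives
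\[
P'(t)=\tfrac32(t-\eps^3)^{1/2}-4(s-t)(1+O(s)),
\]
which is negative at $\eps^3$ and positive at $s$. So every minimizer is $t=\eps^3+\sigma_+$ with $0<\sigma_+<\sigma$ and $\sigma_+^{1/2}\approx\frac83(\sigma-\sigma_+)$. In particular $\sigma_+=O(\sigma^2)$, and therefore
\begin{equation}
\label{eq:sigma}
\sigma_+\approx(8\sigma/3)^2 .
\end{equation}

\emph{The dogleg step.} Let $R(\bx)=2q(\bx)/\|\bx\|^2$. At a point $\bx$, the first trial $\alpha=2$ has $\bp(2)=-\bx$, $\tau_2=1/R(\bx)$, $\bg_2=R(\bx)\bx$ and $m_2(\by;\bx)=\frac12R(\bx)\|\by\|^2$. The candidate $\bu$ is a projection of $\bx/2$ onto $\Omega$. Equivalently, $\bu=\bz(t)$, where $t\in T$ minimizes
\[
N(t)=\chi(t)+\|\bz(t)-\bx\|^2 .
\]
It is accepted exactly when $R(\bu)\le R(\bx)$.

\emph{Even iterations.} Suppose $\bx^{2j}=\bz(\eps^2)$. Then $N(\eps^2)=2\eps^6$, while $N$ is larger on the rest of $I_j$ and at least $\eps^4/4$ outside $I_j$. So the candidate is $\bx^{2j}$ itself, and it is accepted. The PG point has a smaller value of $\phi$, so the safeguard selects it. By \eqref{eq:sigma}, $\bx^{2j+1}=\bz(s)$ with
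\[
s-\eps^3\approx(8/3)^2\eps^4,\quad s\approx\eps^3,\quad\phi(s)\approx(8/3)^3\eps^6 .
\]

\emph{Odd iterations.} At $\bx^{2j+1}=\bz(s)$, we claim that the unique minimizer of $N$ is $\eps^8=\eps_{j+1}^2$. By \eqref{eq:flat}, $N(\eps^8)\approx\eps^6$, whereas $N(t)\ge\chi(t)\ge2\eps^6$ for $t>\eps^8$ in $T$. For $t<\eps^8$, \eqref{eq:flat} gives
\[
N(t)-N(\eps^8)\ge\chi(t)-\chi(\eps^8)+(\eps^8-t)\eps^3 .
\]
This is positive on $I_{j+1}$, where $\chi$ is constant, and at least $\eps^{11}/2-2\eps^{24}>0$ for the remaining $t$. The claim follows.

The candidate $\bz(\eps^8)$ is accepted, because
\[
R(\bz(t))-\frac32=\frac{2\phi(t)-3\chi(t)}{4+2\chi(t)}
\]
is at least $\eps^6$ at $t=s$ and at most $\eps^{12}$ at $t=\eps^8$. By \eqref{eq:sigma}, the competing PG point has $\phi\approx(8/3)^9\eps^{12}$, while $\phi(\eps^8)\le\eps^{12}$. So the safeguard keeps the candidate, and $\bx^{2j+2}=\bz(\eps_{j+1}^2)$.

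By induction, this describes all iterations. From \eqref{eq:flat} we get $\|\bx^{2j}-\xs\|\approx\eps_j^2$ and $\|\bx^{2j+1}-\xs\|\approx\eps_j^3$, which proves convergence and the stated limit. Finally, $\alpha^k=2$ for all $k$, so
\[
\bg_{\alpha^k}-\nabla q(\bx^k)\to\tfrac32\xs-\bQ\xs=(0,\tfrac12,-\tfrac12).
\]
This completes the proof. \qed

\end{document}
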